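# What One Node Learns from Gossip Ranking: Identifying the Network from Swapped Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gossip algorithm GoRank, neighboring nodes repeatedly swap copies of their observations. We ask what a single node can infer about the communication graph from the values that pass through it, and we give an exact answer for arbitrary edge sampling probabilities. The node can recover the entire network, except inside two kinds of blind spots: modules, and balanced ladders, which are two matched sets whose inner edge weights have a constant sum. In particular, under uniform sampling, every bipartite graph and almost every graph can be identified from any one of its nodes. The characterization also solves a problem of Benjamini, Kozma, Lovász, Romik and Tardos on the interchange process. Identification can nevertheless be very slow: some identifiable graphs on $n$ nodes cannot be told apart in fewer than $\exp(\Omega(n\log n))$ iterations.

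## 1 Introduction

Gossip algorithms are designed for nodes that know little about their network. GoRank, introduced by van Elst, Colin and Clémençon [1] for robust decentralized estimation, is a good example. Copies of the observations travel by random swaps, and each node estimates its rank by comparing the passing values with its own.

The algorithm keeps only a running average of these comparisons, but a node could keep the full list of values. In the absence of ties, the values act as identifiers, and the order in which they return depends on the graph. How much of the graph does this list reveal? The question matters for two reasons. The guarantees of [1] involve a connectivity constant $c$, which a node would like to estimate in order to know when to stop. The topology may also be confidential.

To our knowledge, the question has not been raised for gossip algorithms. Its probabilistic form is the closing problem of Benjamini et al. [4], of which we know no earlier solution. We make three contributions.

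- We determine exactly when two networks look the same from a node (Theorem 1). The only assumption is connectivity.
- We deduce that a node can always recover all shortest paths from itself, and usually the whole graph (Corollary 1). In general, however, it cannot approximate $c$ within any constant factor.
- We prove a worst-case lower bound of $\exp(\Omega(n\log n))$ on the identification time (Theorem 2).

Section 2 sets up the problem and discusses earlier work. Section 3 gives the characterization, Section 4 the lower bound, and Section 5 some open questions. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 Problem Formulation and Framework

**Notation.** The node set is $V=[n]$, with $n\ge2$. A *pair* $e=ab$ is a two-element set, and $\tau_e=(a\,b)$ is the corresponding transposition. A bijection $\pi$ sends $e$ to the pair $\pi e$, so that $\pi\tau_e=\tau_{\pi e}\pi$. The group of permutations of a set $S$ is $\mathrm{Sym}(S)$.

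**Setup.** A *network* is a function $p\ge0$ on the pairs of $V$, with $\sum_e p(e)\le1$, whose support is a connected graph. The setting of [1] is *uniform sampling* on a graph $\mathcal G=(V,E)$, where $p(e)=1/|E|$ on $E$. There $c=\lambda_2/|E|$, with $\lambda_2$ the spectral gap of the Laplacian. We allow bipartite graphs.

Node $k$ holds an observation $X_k$ and an auxiliary value $Y_k$, with $Y_k(0)=X_k$. At each iteration, every node adds the comparison $\mathbb I_{\{X_k>Y_k\}}$ to its running average. A pair $ij$ is then drawn with probability $p(ij)$, and $Y_i$ and $Y_j$ are swapped. With the remaining probability, nothing is swapped. We assume that $(X_1,\dots,X_n)$ is a uniformly random ordering of a set $\mathcal X$ of $n$ distinct values.

**The Identification Problem.** Fix an observer $o\in V$. Its *view* is the sequence $(Y_o(t))_{t\ge0}$. Every value eventually appears in the view, so the view reveals $n$, and it suffices to compare networks on the same $V$.

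Two networks are *equivalent* if their views have the same law. To *relabel* a network $p$ is to replace it by $e\mapsto p(ge)$, where $g\in\mathrm{Sym}(V)$ fixes $o$. This gives an equivalent network. A rooted graph $(\mathcal G,o)$ is *identifiable* if, under uniform sampling, every equivalent graph is a relabeling of it.

**Remark 1.** The view consists of its pattern of repetitions, together with independent random names for the values. The law of the pattern is the same for all data without ties. Our positive results therefore hold for all such data. The random ordering only ensures that the values themselves say nothing about the graph.

**Remark 2.** Suppose instead that each pair $e$ swaps at rate $p(e)$ in continuous time, and that $o$ has a clock. This gives the same equivalence relation (Section B.1). After a common rescaling of the rates, it covers the model of [4], in which every edge has rate one.

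### 2.2 Related Works – State of the Art

**Gossip with Swaps.** The swapping scheme comes from GoSta [3]. The analyses in [1, 2, 3] concern estimation error. Topology privacy has been studied for consensus dynamics, where the observer sees state trajectories; see [5].

**Inference from One Node.** Benjamini et al. [4] observe the returns of one random walker to a fixed node. They recover the eigenvalues having an eigenvector that does not vanish there, and they exhibit different trees with the same return law. They then ask what can be recovered by watching the interchange process at one node, and whether it reveals more than a single particle does. The interchange process is precisely the motion of the values $Y_k$.

Walk counts from one node also fail to determine trees [6]. Blåsten et al. [7] recover a graph from a walk observed on a set of nodes satisfying a geometric condition. The other closing problem of [4], where a walker reports colors wherever it goes, is studied in [8].

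| Work | Observation | What is recovered |
|---|---|---|
| Benjamini et al. [4] | one walker, at one node | part of the spectrum |
| Blåsten et al. [7] | one walker, on a set of nodes | the graph, under a condition on the set |
| **This paper** | swapped values, at any one node | all but the blind spots of Theorem 1 |

**Tools.** Relating equivalent hidden Markov models by a linear map is classical [9]. Modules go back to Gallai [10], and our ladders are special homogeneous pairs in the sense of Chvátal and Sbihi [11]. Lemma A.1 is known [10, 12] and is reproved for completeness. The move graph of Section A is a colored variant of the friends-and-strangers graphs of Defant and Kravitz [13]. The lower bound uses the graphs of Cai, Fürer and Immerman [14].

## 3 What the View Determines

### 3.1 Blind Spots – Identifiability Analysis

A node $w\notin S$ *sees $S$ uniformly* if $p(wa)$ is the same for all $a\in S$.

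A **module** is a set $M\subseteq V\setminus\{o\}$ of at least two nodes that every node outside $M$ sees uniformly. Its *inner pairs* are the pairs contained in $M$.

A **ladder** consists of disjoint subsets $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ of $V\setminus\{o\}$, with $m\ge2$, such that

- every node outside $A\cup B$ sees $A$ uniformly and sees $B$ uniformly;
- $p(a_ib_j)$ depends only on whether $i=j$.

Its *inner pairs* are the $a_ia_j$ and the $b_ib_j$. It is **balanced** if $p(a_ia_j)+p(b_ib_j)$ is the same for all $i\ne j$.

**Theorem 1 (Equivalent Networks).** *Two networks $p$ and $p'$ are equivalent if and only if, after relabeling $p'$, there is a family of pairwise disjoint modules and balanced ladders of $p$ such that:*

1. *$p'(e)=p(e)$ unless $e$ is an inner pair of a member of the family;*
2. *$p'(a_ia_j)+p'(b_ib_j)=p(a_ia_j)+p(b_ib_j)$ for all $i\neq j$, in each ladder of the family.*

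The proof is in Section B. The main work lies in showing that there are no other blind spots. It starts from a linear equation on the symmetric group.

**Lemma 1.** *If $p$ and $p'$ are equivalent, there is a function $u:\mathrm{Sym}(V)\to\mathbb R$, with total sum $1$ and supported on permutations fixing $o$, such that for every $\pi\in\mathrm{Sym}(V)$,*

$$\sum_e\big(p(e)-p'(\pi e)\big)\big(u(\pi\tau_e)-u(\pi)\big)=0.\tag{1}$$

Evaluating (1) just outside the support of $u$ shows that the networks agree away from modules and ladders. Within a ladder, (1) becomes a system of sign rules, which we analyze in Section A.

**Corollary 1 (Identification).**

*(a) For every network, the law of the view determines, up to relabeling, the weighted graph formed by the edges lying on shortest paths from $o$.*

*(b) Every connected bipartite graph is identifiable from each of its nodes.*

*(c) All but a fraction $e^{-\Omega(n)}$ of the graphs on $[n]$ are connected and identifiable from each of their nodes.*

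*(d) Under uniform sampling, there is an estimator based on the view which, almost surely, outputs a graph equivalent to the true one at all sufficiently large times.*

Shortest paths are measured in hops. Part (b) covers all trees, grids and hypercubes, including the trees that one walker fails to distinguish in [4]. See Section C for the proof.

### 3.2 Examples

**A hidden connectivity constant.** If $o$ is adjacent to every other node, then $V\setminus\{o\}$ is a module. All such graphs with the same number of edges are therefore equivalent. Remove from $K_n$ either a star or a path spanning $V\setminus\{o\}$. The first graph has $\lambda_2=1$ and the second has $\lambda_2\ge n-4$. Their constants $c$ differ by a factor of at least $n-4$, yet the GoRank estimate at $o$ has exactly the same law in both.

**A hidden graph in a ladder.** Join $o$ to $a_1,\dots,a_m$, and join each $a_i$ to $b_i$. Put any graph on the $a_i$ and its complement on the $b_i$. The law of the view does not depend on the graph chosen. For $m=2$, this says that a node of a $5$-cycle cannot tell whether it lies on that cycle or at the tip of a triangle with two pendant edges.

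## 4 How Long Identification Takes

**Theorem 2 (Lower Bound).** *There is a constant $c_0>0$ such that, for infinitely many $n$, there are two non-isomorphic identifiable rooted graphs on $n$ nodes with the following property. For every $T\geq 1$, the laws of their views up to iteration $T$ are at total variation distance at most*

$$T\exp(-c_0\,n\log n).$$

Any test that is correct with probability $2/3$ on both graphs thus needs $T\ge\frac13\exp(c_0n\log n)$. In the construction (Section D), the visits to $o$ of any $o(n)$ chosen values have the same joint law in the two graphs. The difference shows only in the joint behavior of linearly many values.

## 5 Conclusion and Discussion

The swaps of GoRank eventually disclose the network to each participant, apart from modules and balanced ladders. Two questions remain open.

**Optimal Time.** We do not prove an upper bound matching Theorem 2. We also do not know how long a typical graph takes to identify.

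**Coarser Views.** A node that keeps only its rank estimates observes the bits $\mathbb I_{\{X_o>Y_o(t)\}}$, that is, an exclusion process at one site. Our blind spots and lower bound apply to it. We do not know whether a node of median rank has any further blind spots.

## Outline of the Supplementary Material

Section A contains combinatorial results on colored complete graphs. Section B proves Lemma 1 and Theorem 1. Sections C and D prove Corollary 1 and Theorem 2.

## A Auxiliary Results

### A.1 Colorings

A *coloring* $F$ of a set $I$ of size $m$ assigns a color to each pair. We write $F[S]$ for its restriction to $S$, and $F-z$ for $F[I\setminus\{z\}]$. A *clan* is a nonempty set that each outside point sees in a single color. Two disjoint clans are joined in a single color.

We call $F$ *$\alpha$-split* if the pairs not colored $\alpha$ form a disconnected graph on $I$. The pairs colored $\alpha$ then form a connected graph, so $F$ is split for at most one color. If $m\ge2$ and $F$ is split for no color, it is *unsplit*; this forces $m\geq3$. Two examples are the *rainbow triangle*, with three different colors, and the *double path*, with color $\alpha$ on $12,23,34$ and color $\beta\neq\alpha$ on $13,14,24$.

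**Lemma A.1** ([10, 12]). *Let $F$ be unsplit.*

*(a) Its maximal proper clans, called cells, partition $I$. There are at least three, and the union of two cells is never a clan.*

*(b) Either some $F-z$ is unsplit, or $F$ is a rainbow triangle or a double path.*

*Proof.* (a) Suppose two proper clans $M,M'$ cover $I$. A point of $I\setminus M'\subseteq M$ sees $I\setminus M\subseteq M'$ in one color $\alpha$. Every pair between $M$ and $I\setminus M$ then has color $\alpha$, which is impossible. Hence the union of two intersecting proper clans is again a proper clan. Since singletons are clans, all the claims follow.

(b) The case $m=3$ is clear. Let $m\ge4$, and suppose that each $F-z$ is $\alpha_z$-split. Then $z$ is a cut vertex of the connected graph of pairs not colored $\alpha_z$. A connected graph has at least two non-cut vertices, so each color equals $\alpha_z$ for at most $m-2$ points. Thus at least $2(m-2)$ pairs $yz$ have $\alpha_y\ne\alpha_z$.

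For such a pair, $F-y-z$ is not split for both colors; say it is not $\alpha_y$-split. Then $z$ sees every point other than $y$ in color $\alpha_y$, and sees $y$ in another color. We write $z\to y$. As $m\ge4$, each $z$ points to at most one $y$, so $2(m-2)\le m$.

Hence $m=4$, the colors $\alpha_z$ divide $I$ into two classes of size two, and the arrows form a cycle $z_1\to y_1\to z_2\to y_2\to z_1$. The paths $y_2z_1z_2y_1$ and $z_1y_1y_2z_2$ are then monochromatic, in different colors. ∎

### A.2 The Move Graph

Let $F,F'$ be colorings of sets $I,I'$ of size $m$. A bijection $\pi:I\to I'$ *fails* at $e$ if $F(e)\ne F'(\pi e)$. In that case $\pi\tau_e$ also fails at $e$, and we join $\pi$ to $\pi\tau_e$. This defines the *move graph*.

Let $C$ be a component of the move graph. The pairs at which some member of $C$ fails form a graph on $I$, whose components are the *blocks* of $C$. We call $C$ *spanning* if it has only one block. All members of $C$ map a given block onto the same set.

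Blocks are clans of $F$. Indeed, suppose $\pi\in C$ fails at $ab$ and $w$ lies in another block. Then $\pi$ does not fail at $aw$, and $\pi\tau_{ab}$ does not fail at $bw$, so

$$F(aw)=F'(\pi a\,\pi w)=F(bw).\tag{2}$$

When $F$ is unsplit, call $\pi$ *aligned* if it fails at no pair joining two cells. Members of a non-spanning component are aligned, because its blocks lie inside cells. Moreover,

$$\text{if $a,b$ lie in different cells, then $\pi$ and $\pi\tau_{ab}$ are not both aligned.}\tag{3}$$

Otherwise (2) would make the union of these two cells a clan.

**Lemma A.2.** *(i) If $F$ is $\alpha$-split and $F'$ is $\beta$-split, with $\alpha\ne\beta$, then the move graph is connected. (ii) If $F$ is unsplit, then all non-aligned bijections lie in one component.*

*Proof.* The *fiber* $[z,z']=\{\pi:\pi z=z'\}$ carries a copy of the move graph of $F-z$ and $F'-z'$. The fibers $[z,z']$ and $[y,y']$ intersect whenever $z\ne y$ and $z'\ne y'$. For $m=3$, the move graph is a subgraph of $K_{3,3}$, whose nine edges correspond to the nine choices of $(e,\pi e)$.

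*A fact about triangles.* Let $m=3$. If $F$ has at least two pairs colored $\alpha$ and $F'$ has at most one, then the move graph is connected.

Indeed, if $F'$ has none or $F$ has three, then two fixed transpositions (of $I$ or of $I'$) are always allowed, and they generate the group. Otherwise, consider the two bijections sending the non-$\alpha$ pair of $F$ to the $\alpha$ pair of $F'$. They fail at every pair and have opposite parities, so every bijection is adjacent to one of them.

*Proof of (i).* The case $m=2$ is clear, and $m=3$ follows from the fact above. For $m\ge4$, choose $Z\subset I$ and $Z'\subset I'$ of size $m-1$ such that deleting any one of their points leaves the coloring split for the same color. By induction, the fibers indexed by $Z\times Z'$ are connected. They cover all bijections, and any two of them intersect a common third.

*Proof of (ii), base cases.* We use induction and Lemma A.1(b). For a rainbow triangle, at most three edges of $K_{3,3}$ are missing. Every cut of $K_{3,3}$ with at least two vertices on each side has at least four edges. So the non-isolated vertices, which are the non-aligned ones, are connected.

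For the double path, $F-1$ and $F-4$ have two $\alpha$ pairs, while $F-2$ and $F-3$ have two $\beta$ pairs. Each $F'-z'$ has at most one $\alpha$ pair or at most one $\beta$ pair. Hence there is $J(z')\in\{\{1,4\},\{2,3\}\}$ such that $[z,z']$ is connected for both $z\in J(z')$.

These eight fibers have a connected intersection graph. It is $K_{4,4}$ minus a perfect matching if $J$ is constant, and otherwise it contains a spanning complete bipartite graph. A bijection outside all eight fibers maps $\{1,4\}$ onto $\{z':J(z')=\{2,3\}\}$. A component made of such bijections is therefore non-spanning, and its members are aligned.

*Proof of (ii), induction step.* Let $F-z$ be unsplit. In this step, "restriction" means restriction to $I\setminus\{z\}$, and "cell" means cell of $F-z$. Let $K_{z'}$ be the set of members of $[z,z']$ whose restriction is not aligned. It is nonempty by (3), and lies in one component by induction.

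We first connect the sets $K_{z'}$ to each other. Fix $z'\ne v'$. Since $z$ sees at least two colors, some $v$ satisfies $F(zv)\ne F'(z'v')$. Each $\pi$ with $\pi z=z'$ and $\pi v=v'$ is adjacent to $\pi\tau_{zv}\in[z,v']$.

- Let $m\ge5$. As $F-z$ is unsplit, there are $x,y\neq z$ outside the cell of $v$ with $F(vx)\ne F(vy)$. An aligned restriction must send $x$ and $y$ into two prescribed disjoint sets. This happens for a fraction at most $\frac{(m-2)^2/4}{(m-2)(m-3)}\le\frac38$ of these $\pi$. The same bound holds for $\pi\tau_{zv}$. Hence an edge joins $K_{z'}$ to $K_{v'}$.
- Let $m=4$. Then $F-z$ is a rainbow triangle, so each fiber has at most one member with aligned restriction. Each admissible $v$ gives two edges between the fibers, and all these edges are disjoint. Suppose none joins $K_{z'}$ to $K_{v'}$. Then only one $v$ is admissible, and it is the unique point that $z$ sees differently from the other two. Moreover, the member of $[z,z']$ with aligned restriction sends this $v$ to $v'$. So each $z'$ has at most one such $v'$, and $K_4$ minus a matching is connected.

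It remains to show that a component $C$ avoiding every $K_{z'}$ is non-spanning. Its members fail at no pair joining two cells. Suppose $\pi\in C$ fails at $zv$, with $v$ in the cell $P$. The restriction of $\pi\tau_{zv}$ is aligned, so

$$F'(\pi z\,\pi w)=F(vw)\qquad\text{for all }w\notin P\cup\{z\}.$$

If $\pi$ also failed at $zw$ for such a $w$, the same identity would hold with $w$ in place of $v$. The union of their cells would then be a clan of $F-z$, contrary to Lemma A.1(a). Hence $F(zw)=F(vw)$ for all $w\notin P\cup\{z\}$.

By Lemma A.1(a) again, this last property holds for at most one cell $P$. Failures in $C$ thus link $z$ to at most one cell, and $C$ is non-spanning. ∎

### A.3 Sign Rules

Now let the colors have two coordinates, $F=(s,d)$ and $F'=(s',d')$. A clan of $F$ is *flat* if $s$ is constant on its pairs.

**Lemma A.3.** *Let $u$ be a real function on the bijections $I\to I'$, with nonzero total sum, such that for all $\pi$ and $e$,*

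$$s(e)\ne s'(\pi e)\ \Rightarrow\ u(\pi\tau_e)=-u(\pi),\qquad d(e)\ne d'(\pi e)\ \Rightarrow\ u(\pi\tau_e)=u(\pi).\tag{4}$$

*Then there are a bijection $\kappa:I\to I'$ and a partition of $I$ into flat clans such that $s(e)=s'(\kappa e)$ for every $e$, and $d(e)=d'(\kappa e)$ for every $e$ joining two parts.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Both the hypothesis and the conclusion are symmetric in $F$ and $F'$.

By (4), $|u|$ is constant on each component $C$ of the move graph, and $u\mathbb I_C$ also satisfies (4). For $S\subseteq I$ and $S'\subseteq I'$ of equal size, the *marginal* $\varphi\mapsto\sum_{\pi|_S=\varphi}u(\pi)$, defined on bijections $S\to S'$, satisfies (4) for $F[S]$ and $F'[S']$.

*Step 1: $s$ or $s'$ is constant.* If $s(e)\ne s'(e')$, then $\sum_{\pi e=e'}u(\pi)=0$. Since the total sum is nonzero, $s$ and $s'$ take the same set of values. If one is constant, both equal that constant, and the partition $\{I\}$ works. From now on neither is constant, so $m\ge3$.

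*Step 2: some non-spanning component $C$ has nonzero sum.* For each block and its image, apply the induction hypothesis to the marginal of $u\mathbb I_C$. Two blocks are joined in a single color, and their images are joined in that same color. A clan inside a block is a clan of $F$. The resulting bijections and partitions therefore combine to give the conclusion.

We reduce the remaining cases to Step 2.

*Step 3: $F$ and $F'$ are not split for a common color.* Up to symmetry, Lemma A.2 applies. It gives a component $C^*$ such that all other components are non-spanning. If $u=0$ on $C^*$, Step 2 applies, so assume $u\neq0$ on $C^*$.

Whenever $F(e)\ne F'(e')$, some $\pi\in C^*$ has $\pi e=e'$. This is clear in case (i), and in case (ii) when $e$ joins two cells. If $e$ lies in one cell, apply (3) to points of two other cells. By (4), it follows that every color of $F$ agrees with every color of $F'$ in at least one coordinate.

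Choose colors $(s_1,d_1)$ and $(s_2,d_2)$ of $F$ with $s_1\ne s_2$. Suppose first that $d_1\ne d_2$. The colors of $F'$ are then exactly $(s_1,d_2)$ and $(s_2,d_1)$, and $F$ has no further color. Put $f(e)=1$ if $s(e)=s_1$ and $f(e)=-1$ otherwise, and define $f'$ likewise. Then (4) reads

$$u(\pi\tau_e)=f(e)f'(\pi e)\,u(\pi)\qquad\text{for all }\pi,e.$$

In particular $u$ vanishes nowhere. Following the relation $\tau_{ij}\tau_{jk}\tau_{ij}\tau_{ik}=\mathrm{id}$ gives

$$f(ik)f(jk)=f'(\pi i\,\pi j)\,f'(\pi j\,\pi k).$$

As $\pi$ is arbitrary, $f(ik)f(jk)$ has the same value for all distinct $i,j,k$. Multiplying over the three corners of a triangle shows that this value is $1$. Thus $f$ is constant, a contradiction.

Hence $d_1=d_2$. This forces $d'\equiv d_1$, and then $d\equiv d_1$ because $s'$ is not constant. So the sign function satisfies (4), and $u=\lambda\,\mathrm{sgn}$ on $C^*$ for some $\lambda$. The function $u-\lambda\,\mathrm{sgn}$ satisfies (4), has the same total sum as $u$, and vanishes on $C^*$. Step 2 applies to it.

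*Step 4: $F$ and $F'$ are both $\alpha$-split.* Write $\alpha=(s_0,d_0)$. In each coloring, consider those components of the non-$\alpha$ graph that contain a pair whose first coordinate is not $s_0$. Let $A$ be a largest one over both colorings, say in $F$. Some set $B$ has $\sum_{\pi A=B}u(\pi)\ne0$. Since $A\ne I$, the induction hypothesis applies to $F[A]$ and $F'[B]$.

It shows that $B$ contains a pair with $s'\ne s_0$, and also that the non-$\alpha$ graph on $B$ is connected. Indeed, if the partition of $A$ has one part, then $s'\ne s_0$ on all pairs of $B$. If it has several parts, these are clans, so the non-$\alpha$ pairs between parts already connect $A$; and $\kappa$ preserves their colors.

By maximality, $B$ is a component of the non-$\alpha$ graph of $F'$. So a bijection with $\pi A=B$ fails at no pair leaving $A$. The set $\{\pi:\pi A=B\}$ is thus a union of non-spanning components, and Step 2 applies. ∎

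## B Identifiability Analysis

### B.1 Proof of Lemma 1

Let $\Omega$ be the set of bijections $\sigma:V\to\mathcal X$. On $\mathbb R^\Omega$, define the symmetric operators

$$(\mathbf Qf)(\sigma)=f(\sigma)+\sum_ep(e)\big(f(\sigma\tau_e)-f(\sigma)\big),\qquad(\mathbf P_xf)(\sigma)=\mathbb I_{\{\sigma(o)=x\}}f(\sigma),$$

and define $\mathbf Q'$ from $p'$ in the same way. Then

$$\mathbb P\big(Y_o(0)=x_0,\dots,Y_o(t)=x_t\big)=\frac1{n!}\,\mathbf 1^\top\mathbf P_{x_0}\mathbf Q\mathbf P_{x_1}\cdots\mathbf Q\mathbf P_{x_t}\mathbf 1.\tag{5}$$

A *word* $\mathbf W$ is a product of factors $\mathbf Q$ and $\mathbf P_x$, and $\mathbf W'$ is the same product with $\mathbf Q'$. The $\mathbf P_x$ are mutually orthogonal projections summing to $\mathbf I$. So, by (5), the networks are equivalent exactly when $\mathbf 1^\top\mathbf W\mathbf 1=\mathbf 1^\top\mathbf W'\mathbf 1$ for every word.

In continuous time, the factors $\mathbf Q$ in (5) become $e^{t_i(\mathbf Q-\mathbf I)}$. Expanding in the $t_i$ gives the same criterion, which proves Remark 2.

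Assume the networks are equivalent. The transpose of a word is a word, so the families $(\mathbf W\mathbf 1)$ and $(\mathbf W'\mathbf 1)$ have the same inner products. Hence $\mathbf W\mathbf 1\mapsto\mathbf W'\mathbf 1$ extends to a linear map $\mathbf T$ on the span of the first family. Set $\mathbf T=0$ on the orthogonal complement, which is invariant under $\mathbf Q$ and the $\mathbf P_x$ by symmetry. Then

$$\mathbf T\mathbf 1=\mathbf 1,\qquad\mathbf T\mathbf P_x=\mathbf P_x\mathbf T,\qquad\mathbf T\mathbf Q=\mathbf Q'\mathbf T.$$

The action of $\mathrm{Sym}(\mathcal X)$ commutes with $\mathbf Q$ and $\mathbf Q'$, and permutes the $\mathbf P_x$. By averaging the conjugates of $\mathbf T$, we may assume that $\mathbf T$ commutes with this action. It then has the form $(\mathbf Tf)(\sigma)=\sum_\pi u(\pi)f(\sigma\pi)$.

The first identity gives $\sum_\pi u(\pi)=1$. The second gives $u(\pi)=0$ unless $\pi o=o$. Comparing the coefficients of $f(\sigma\pi)$ in the third gives

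$$\sum_ep(e)\big(u(\pi\tau_e)-u(\pi)\big)=\sum_ep'(e)\big(u(\tau_e\pi)-u(\pi)\big).$$

This is (1), since $\tau_{\pi e}\pi=\pi\tau_e$. ∎

### B.2 Proof of Theorem 1: Sufficiency

In a ladder, write $\gamma_{ij}=(a_i\,a_j)(b_i\,b_j)$. Let $\Lambda$ be the group generated by the transpositions inside the modules of the family and by the $\gamma_{ij}$ of its ladders. Let $\mathcal E$ be the space of functions with $f(\sigma\gamma)=f(\sigma)$ for all $\gamma\in\Lambda$. It contains $\mathbf 1$ and is preserved by every $\mathbf P_x$.

Define $\bar p$ to be zero on the inner pairs of the modules, half the constant sum on the inner pairs of each ladder, and equal to $p$ elsewhere. Then $\bar p$ is $\Lambda$-invariant, so its operator $\bar{\mathbf Q}$ preserves $\mathcal E$.

For $f\in\mathcal E$, a swap inside a module does not change $f$, and $f(\sigma\tau_{a_ia_j})=f(\sigma\tau_{b_ib_j})$. Hence $\mathbf Q=\bar{\mathbf Q}=\mathbf Q'$ on $\mathcal E$, and (5) takes the same values for both networks. ∎

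### B.3 Proof of Theorem 1: Necessity

Take $u$ from Lemma 1. Relabeling $p'$ by $g$ and replacing $u$ by $\pi\mapsto u(g\pi)$ preserves (1), so we may assume $u(\mathrm{id})\ne0$. Let $\Gamma$ be the group generated by the support of $u$. It fixes $o$.

An element of $\Gamma$ is *small* if it is a transposition or a product of two distinct transpositions. A pair $e$ is *exceptional* if $\tau_e\in\Gamma$, or if $\tau_e\tau_f\in\Gamma$ for some pair $f\ne e$. The exceptional pairs form a $\Gamma$-invariant graph on $V$, whose components we call *clusters*. The clusters are the orbits of the group $N$ generated by the small elements. In particular, $\{o\}$ is a cluster.

*Step 1: the networks agree between clusters.* Let $e$ be non-exceptional and let $u(\pi)\ne0$. Then $\rho=\pi\tau_e$ is not in $\Gamma$, and $\rho\tau_f\in\Gamma$ only for $f=e$. Equation (1) at $\rho$ therefore has a single term, and gives $p(e)=p'(\pi e)$.

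Taking $\pi=\mathrm{id}$ shows that $p=p'$ on non-exceptional pairs. It follows that $p(\pi e)=p(e)$ for every generator $\pi$ of $\Gamma$. In particular,

$$p'(\gamma e)=p(\gamma e)=p(e)\qquad\text{for all }\gamma\in\Gamma\text{ and all }e\text{ joining two clusters.}\tag{6}$$

*Step 2: clusters are singletons, modules, or sides of ladders.* Let $A$ be a cluster with at least two nodes that is not a module. There are an exceptional pair $xy\subseteq A$ and a node $w$ in another cluster $B$ such that $p(wx)\ne p(wy)$. Some small element $\gamma$ sends $x$ to $y$, and by (6) it moves $w$. A transposition or $3$-cycle of $\Gamma$ is supported in one cluster. Hence $\gamma=(x\,y)(w\,z)$ for some $z\in B$.

Let $N_B$ be generated by the small elements that fix $B$ pointwise. It is normal in $N$, so $N$ permutes its orbits in $A$ transitively. By (6), $x$ and $y$ lie in different $N_B$-orbits. The element $\gamma$ exchanges these two orbits while fixing every other node of $A$, so they are singletons. Hence $N_B$ fixes $A$ pointwise: every small element that moves a node of $A$ also moves a node of $B$.

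Since $p(xz)=p(yw)\ne p(xw)$, the same argument applies with $A$ and $B$ exchanged. So each small element that moves a node of $A\cup B$ is the product of a transposition of $A$ and a transposition of $B$, which we call *partners*.

Partners are unique, since otherwise a product of two such elements would be small and move only one side. The transpositions of $A$ that have a partner form a connected graph and are closed under conjugation by one another. Therefore every transposition of $A$ has a partner.

Write $A=\{a_1,\dots,a_m\}$, and let $t_j$ be the partner of $(a_1\,a_j)$. No two of the $t_j$ are disjoint, since otherwise the square of $(a_1\,a_j)t_j(a_1\,a_k)t_k$ would be a $3$-cycle inside $A$. No three form a triangle, since $t_jt_kt_j$ is already the partner of $(a_j\,a_k)$. So they form a star, $t_j=(b_1\,b_j)$.

By conjugation, the small elements that move a node of $A\cup B$ are exactly the $\gamma_{ij}=(a_i\,a_j)(b_i\,b_j)$, and $B=\{b_1,\dots,b_m\}$. By (6), $(A,B)$ is a ladder. Neither side is a module and each determines the other, so the ladders obtained in this way are disjoint.

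*Step 3: the equation inside a ladder.* Let $\Lambda$ be the direct product of the groups $\mathrm{Sym}(M)$, over the clusters $M$ that are modules, and of the groups $\langle\gamma_{ij}\rangle\cong\mathrm{Sym}([m])$, over these ladders. Some coset $g\Lambda$ has nonzero $u$-sum, and we may take $g$ in the support of $u$. Relabel by $g$. Then (6) still holds, $u$ is still supported in $\Gamma$, and $\sum_{\pi\in\Lambda}u(\pi)\ne0$.

Fix one ladder. For $\kappa\in\mathrm{Sym}([m])$, let $v(\kappa)$ be the sum of $u(\pi)$ over those $\pi\in\Lambda$ that act on it as $\kappa$. The function $v$ has nonzero total sum. For such a $\pi$ and for $i\ne j$, put

$$\xi=p(a_ia_j)-p'(a_{\kappa i}a_{\kappa j}),\qquad\eta=p(b_ib_j)-p'(b_{\kappa i}b_{\kappa j}).$$

If $\pi\in\Gamma$, then $\rho=\pi\tau_{a_ia_j}\notin\Gamma$, and $\rho\tau_f\in\Gamma$ only for $f=a_ia_j$ and $f=b_ib_j$. So (1) at $\rho$ gives $\xi u(\pi)+\eta u(\pi\gamma_{ij})=0$. If $\pi\notin\Gamma$, both terms vanish. Summing over $\pi$, and doing the same with $\kappa\tau_{ij}$ in place of $\kappa$, we obtain

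$$(\xi+\eta)\big(v(\kappa)+v(\kappa\tau_{ij})\big)=0,\qquad(\xi-\eta)\big(v(\kappa)-v(\kappa\tau_{ij})\big)=0.$$

These are the rules (4) for

$$s(ij)=p(a_ia_j)+p(b_ib_j),\qquad d(ij)=p(a_ia_j)-p(b_ib_j),$$

with $s',d'$ defined from $p'$ in the same way.

Lemma A.3 provides a permutation $\kappa$ and a partition of $[m]$ into flat clans. Relabel $p'$ by $\kappa$ on both sides of the ladder. By (6), this changes nothing between clusters. Now $s=s'$ everywhere, and $p=p'$ on $a_ia_j$ and $b_ib_j$ whenever $i$ and $j$ lie in different parts. Each part with at least two elements indexes a ladder of $p$ because it is a clan, and this ladder is balanced because the clan is flat.

Repeat this for every ladder. The resulting balanced ladders, together with the clusters that are modules, form the required family. ∎

## C Proof of Corollary 1

(a) All nodes of a module are at the same distance from $o$, because a shortest path enters the module from a node adjacent to all of it.

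The same holds for each side of a ladder. The side reached first, say $A$, is entered from a node outside the ladder. A nearest node of $B$ is reached either from outside the ladder or from $A$. In the latter case, every node of $B$ has a neighbor in $A$.

Thus inner pairs lie on no shortest path from $o$. This applies to both $p$ and $p'$, since the family in Theorem 1 consists of modules and ladders of both. The two networks coincide once the inner pairs are removed.

(b) The edges at $o$ have weight $1/|E|$, so equivalent graphs have the same number of edges by (a). In a bipartite graph, every edge lies on a shortest path from $o$. An equivalent graph therefore contains a rooted copy of it and has no other edge.

(c) Take a uniformly random graph on $[n]$. It is connected with probability $1-e^{-\Omega(n)}$. A given set of size $k$ is seen uniformly by all other nodes with probability $2^{-(k-1)(n-k)}$. Two given disjoint $m$-tuples form a ladder with probability $2^{-2(m-1)(n-2m)-(m^2-2)}\le2^{-mn/4}$. The probability that there is a module or a ladder, for some choice of $o$, is thus at most

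$$\sum_{k=2}^{n-1}\binom nk2^{-(k-1)(n-k)}+\sum_{m=2}^{\lfloor n/2\rfloor}n^{2m}2^{-mn/4}=e^{-\Omega(n)}.$$

(d) There are finitely many graphs on $n$ nodes. So for some $\ell(n)$, inequivalent ones give different laws to the pattern of repetitions in a window of length $\ell(n)$. Let $\hat n$ be the number of distinct values seen so far. Output a graph on $\hat n$ nodes whose law is closest to the empirical law of the patterns of length $\ell(\hat n)$. The chain $\mathbf Q$ is irreducible, so eventually $\hat n=n$, and the ergodic theorem gives the claim. ∎

## D Proof of Theorem 2

### D.1 Construction

A *$k$-system* between two graphs is a nonempty family $\mathcal P$ of partial isomorphisms, closed under restriction, with the following property. For each $\varphi\in\mathcal P$ defined on fewer than $k$ vertices, there is a bijection $\beta$ between the vertex sets such that $\varphi\cup\{x\mapsto\beta x\}\in\mathcal P$ for every $x$. Such a $\beta$ necessarily extends $\varphi$.

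We use the theorem of Cai, Fürer and Immerman [14], in the formulation given by Hella's bijective game [15]: *for every $k$, there are non-isomorphic $3$-regular graphs $H,H'$ on $N=O(k)$ vertices that admit a $k$-system.* Take $k$ large.

The nodes of $\mathcal G$ are $o$, a hub $h$, the $N$ vertices of $H$, and its $3N$ oriented edges, called arcs. Join $o$ to $h$, join $h$ to every vertex, and join the arc $(x,y)$ to every vertex except $x$ and $y$. Build $\mathcal G'$ from $H'$ in the same way.

Both graphs have $n=4N+2$ nodes and the same number $|E|=\Theta(n^2)$ of edges. They are bipartite, hence identifiable. A rooted isomorphism would preserve distances from $o$ and induce an isomorphism from $H$ to $H'$, so there is none.

### D.2 Following a Few Values

Put $r=\lfloor k/2\rfloor-2=\Omega(n)$.

**Lemma D.1.** *Condition on $Y_o(0)$ and on the iterations at which the edge $oh$ is drawn. Then the values that $o$ receives in its first $r$ swaps have the same joint law in $\mathcal G$ and $\mathcal G'$.*

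*Proof.* Extend each $\varphi\in\mathcal P$ by fixing $o$ and $h$ and by acting on the arcs within its domain. The restrictions of these maps to at most $r+2$ nodes form an $(r+2)$-system between $\mathcal G$ and $\mathcal G'$.

Indeed, a restriction to at most $r+1$ nodes comes from some $\varphi$ defined on at most $k-2$ vertices. Let $\beta$ be the bijection for $\varphi$, and let $\beta_x$ be the one for $\varphi\cup\{x\mapsto\beta x\}$. The required bijection fixes $o$ and $h$, sends $x$ to $\beta x$, and sends $(x,y)$ to $(\beta x,\beta_xy)$.

Now track at most $r+1$ values, including $Y_o(0)$. We couple the two processes so that the tracked positions always correspond under a member $\psi$ of this system. Write $\beta$ for the bijection attached to the current $\psi$.

- Initially, place the tracked values one at a time, using $\beta$ to match the unoccupied nodes.
- A swap of $oh$ preserves the correspondence, because the system matches $o$ only with $o$, and $h$ only with $h$.
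- For any other draw, the map $xy\mapsto\beta x\,\beta y$ matches the edges meeting the tracked positions in the two graphs. The remaining edges are equally many, and we match them arbitrarily. If a tracked value moves to an untracked node $y$, the new positions correspond under a restriction of $\psi\cup\{y\mapsto\beta y\}$. Otherwise $\psi$ still works.

Any given sequence of $r$ received values, together with $Y_o(0)$, involves at most $r+1$ values. It therefore has the same probability in both graphs. ∎

### D.3 Mixing Between Two Swaps of the Observer

Let $\mathbf K$ be the transition matrix of one uniform swap in $\mathcal G-o$, acting on the $(n-1)!$ arrangements. Fix two opposite arcs $(x,y)$ and $(y,x)$, and let $\mathbf J$ swap their contents with probability $1/2$. Exchanging these arcs is an automorphism of the rooted graph, so inserting $\mathbf J$ does not change the law of the view. Let $\mathbf U$ be the matrix with all entries $1/(n-1)!$.

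**Lemma D.2.** *For large $n$ and $t\ge n^{3/2}$, we have $\mathbf K^t\mathbf J\ge(1-1/n)\mathbf U$ entrywise. The same holds for $\mathcal G'$.*

*Proof.* We use the comparison method of [17]. Both sides of the bipartite graph $\mathcal G-o$ have size $\Theta(n)$, and each node misses at most six nodes of the other side. Two nodes on the same side are joined by $\Omega(n)$ paths of length two. Two nodes on opposite sides are joined by $\Omega(n^2)$ paths of length three.

Each such path writes the transposition of its ends as a product of at most five edge transpositions. Each edge lies on $O(n)$ paths of length two and $O(n^2)$ paths of length three. Averaging over paths gives, for every $f$,

$$\sum_{e\subseteq V\setminus\{o\}}\|f-f(\cdot\,\tau_e)\|^2\le O(1)\sum_{e\in E\setminus\{oh\}}\|f-f(\cdot\,\tau_e)\|^2.$$

Let $\mu_i$ and $\theta_i$ be the eigenvalues, in decreasing order, of $\mathbf K$ and of the random transposition shuffle on $n-1$ items. Since $|E|=\Theta(n^2)$, the min-max principle gives $1-\mu_i\ge(1-\theta_i)/C$ for a constant $C$.

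By the $\ell_2$ bound of Diaconis and Shahshahani [16], $\sum_{i\ge2}\theta_i^{2t_0}\le1/2$ for some integer $t_0=O(n\log n)$. Also, $e^{-(1-\theta)}\le\sqrt\theta$ on $[1/2,1]$. Separating the terms with $\theta_i<1/2$, we obtain

$$\sum_{i\ge2}e^{-t(1-\theta_i)/C}\le n!\,e^{-t/(2C)}+2^{-\lfloor t/(4Ct_0)\rfloor}\le\frac1n.$$

Every swap changes the parity of the arrangement. So the spectrum of $\mathbf K$ is symmetric, with $\pm1$ simple, and $\sum_{|\mu_i|<1}|\mu_i|^t\le2/n$.

The spectral projections of $\mathbf K$ have constant diagonal, by invariance under renaming the values. By the Cauchy–Schwarz inequality, the eigenvalues other than $\pm1$ thus contribute at most $(2/n)/(n-1)!$ in absolute value to any entry of $\mathbf K^t$. Entries of the correct parity are therefore at least $(2-2/n)/(n-1)!$. Finally, $\mathbf J$ randomizes the parity. ∎

### D.4 End of the Proof

A *gap* is the run of iterations before the first draw of $oh$, or between two successive draws. The gap lengths are independent and geometric, with the same law in both graphs. Insert $\mathbf J$ after each gap. For a gap of length $t\ge n^{3/2}$, Lemma D.2 lets us write

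$$\mathbf K^t\mathbf J=(1-1/n)\,\mathbf U+(1/n)\,\tilde{\mathbf K}_t,$$

with $\tilde{\mathbf K}_t$ stochastic. Choose between the two terms with an independent coin, and call the gap a *reset* if $\mathbf U$ is chosen. Shorter gaps are never resets. Each gap independently fails to be a reset with probability

$$q=O\big(n^{3/2}/|E|\big)+1/n=O(n^{-1/2}).$$

Use the same gaps, coins and value $Y_o(0)$ in both graphs, and condition on them. The probability of a sequence of received values then factorizes at the resets, and each factor starts from a uniform arrangement outside $o$.

Suppose that every $r$ consecutive gaps among the first $T$ include a reset. Then each factor involves at most $r$ swaps of $o$. Substitute $\tilde{\mathbf K}_t=n\mathbf K^t\mathbf J-(n-1)\mathbf U$. This writes each factor as a linear combination of products of probabilities covered by Lemma D.1, with the same coefficients for both graphs. The two conditional laws of the view up to iteration $T$ therefore coincide.

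By a union bound, the total variation distance is at most $Tq^{\,r}\le T\exp(-c_0n\log n)$. ∎
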